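# A short convergence proof for Population Balance Analysis on compact state spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Population Balance Analysis (PBA) turns a sample of $N$ cell states into a Markov chain on their $k$-nearest-neighbor graph. Its main theoretical claim is that this chain converges to the diffusion that generated the sample. This paper derives the limit from one estimate for graph Poisson equations, applied twice, without citing any convergence theorem for graph Laplacians. The setting is a steady state with a positive $C^2$ density on a compact connected manifold, possibly with boundary, and any $k$ with $\log N\ll k\ll N$. Almost surely, the inferred potential converges uniformly and the chain converges in law from every starting point. With a simple edge weighting, the limit is the true diffusion in every dimension $m$. With unweighted edges it is biased unless the density is constant. The bias vanishes in mean square as $m\to\infty$, provided the log-density has range $o(m)$ and the other parameters stay bounded.

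## Introduction

A snapshot of a cell population records where cells are, but not how they move. Weinreb, Wolock, Tusi, Socolovsky and Klein [1] showed how to recover the motion when it is a gradient diffusion in steady state with known noise strength and known rates of cell gain and loss. Their algorithm, PBA, solves a Poisson equation on a nearest-neighbor graph and uses the solution to bias a random walk. Their main theorem, Theorem 4 of their theory supplement, asserts that this walk converges to the underlying process as the sample grows.

Their argument rests on the pointwise limit of graph Laplacians found by Ting, Huang and Jordan [2]. That limit is delicate for nearest-neighbor graphs, because neighborhoods are slightly lopsided and the asymmetry contributes to the drift [2, 3]. It also concerns a fixed smooth function. The potential in PBA is a random function produced by inverting a matrix, so a further argument is needed to control it.

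Several later methods address graph equations directly. Energy comparisons give spectral convergence [3, 4, 5] and convergence of Poisson solutions in the mean [6]. Lipschitz estimates [7] and Sobolev inequalities [8] are also available on geometric graphs. I know of no other proof of convergence for the PBA chain itself.

The proof here uses reversibility. The PBA chain has conductances proportional to $e^{-(V_i+V_j)/D}$, which involve only the values of the inferred potential. A single uniform estimate for graph Poisson equations therefore handles first the potential and then the chain. Its only probabilistic input is a bound on the number of samples in small cells.

The individual techniques have precedents:

- Interpolation with a kernel whose derivative matches the graph is due to Burago, Ivanov and Kurylev [4]. The underlying identity is the mean-shift formula [9].
- The partition in Lemma 1 and the use of a variable interpolation radius follow Calder and García Trillos [3].
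- Measuring consistency against test functions is standard for finite elements and has been used for graph Laplacians [10].
- The truncation argument is that of De Giorgi and Stampacchia [11].
- Conductances of the above form occur in the square-root approximation [12].
- Adjusting test functions to prove convergence of processes is the Trotter–Kurtz method [13].

The contribution is their combination into a short, complete argument for PBA.

The theory supplement of [1] was not available to me. I take the theorem as stated in the main text of [1], namely convergence of the chain to the process. I use the compact setting and the density assumptions of [2], on which it relies. Making the statement precise shows that, in fixed dimension, it is false for unweighted edges when the density is not constant. The results below identify the limit in that case, bound its error, and give edge weights for which the claim holds exactly.

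## Results

### The population balance law determines a diffusion

Let $M$ be a smooth, compact, connected $m$-dimensional submanifold of a Euclidean space, with smooth and possibly empty boundary. The closure of a smooth bounded domain in $\mathbb R^m$ is an example. Cells move by the diffusion with generator

$$Q=\tfrac D2\Delta-\nabla F\cdot\nabla ,$$

reflected at $\partial M$, where $D>0$ and $F\in C^2(M)$. They are gained or lost at a continuous net rate $R$. Their steady-state probability density $c\in C^2(M)$ is positive and satisfies

$$\tfrac D2\Delta c+\operatorname{div}(c\nabla F)+Rc=0, \tag{1}$$

with no flux through $\partial M$. Write $d\mu=c\,dx$. Integrating Eq. (1) gives $\int R\,d\mu=0$.

It is useful to allow a positive mobility $a\in C^2(M)$. Define $V_a$, up to a constant, by

$$\int a\nabla V_a\cdot\nabla\varphi\,d\mu=\int R\varphi\,d\mu\qquad\text{for all Lipschitz }\varphi, \tag{2}$$

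and put

$$Q_af=\frac{D}{2c}\operatorname{div}(ac\nabla f)-a\nabla V_a\cdot\nabla f. \tag{3}$$

Let $T^a_t$ be the semigroup of the reflected diffusion with generator $Q_a$. Eq. (1) says that $V_1=F+\frac D2\log c$. Hence $Q_1=Q$, so $a\equiv1$ gives the true dynamics.

### Construction of the PBA chain

Sample $x_1,x_2,\dots$ independently from $\mu$ and keep the first $N$ points. Let $r_i$ be the Euclidean distance from $x_i$ to its $k$th nearest neighbor. Join $i\ne j$, written $i\sim j$, if $|x_i-x_j|\le\max(r_i,r_j)$. Let $d_i$ be the degree of $i$.

A continuum limit requires units of length and time. Fix a reference density $c_0>0$, let $\omega$ be the volume of the unit ball in $\mathbb R^m$, and set

$$h=\Big(\frac{k}{N\omega c_0}\Big)^{1/m},\qquad \rho=\Big(\frac{c_0}{c}\Big)^{1/m},\qquad \sigma=\frac{h^2}{2(m+2)},\qquad \tau=\frac{2\sigma}{D}.$$

Two symmetric weight matrices $A$ will be treated together. Entries not listed are zero.

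- **Plain PBA**, the algorithm of [1]. Take $A_{ij}=1$ for $i\sim j$, and set $a=\rho^2$.
- **Weighted PBA.** Choose $c_0\ge\max c$. Take $A_{ij}=\min\{1,h^2/(r_ir_j)\}$ for $i\sim j$ and $A_{ii}=d_i-\sum_{j\sim i}A_{ij}$, and set $a\equiv1$.

In both cases, row $i$ of $A$ sums to $d_i$. The algorithm has three steps.

1. Form $L=I-\operatorname{diag}(d)^{-1}A$.
2. Compute $\hat V=\sigma L^+R$, where $L^+$ is the Moore–Penrose inverse and $R$ is evaluated at the samples.
3. Let $P_{ij}$ be proportional to $A_{ij}e^{(\hat V_i-\hat V_j)/D}$, with rows summing to one. Each step takes time $\tau$.

### The chain converges from every starting cell

**Theorem 1.** *In the setting above, let $N\to\infty$ with $k/\log N\to\infty$ and $k/N\to0$. For either version of PBA, with its corresponding $a$, the following hold for almost every sample sequence.*

*(a) After a suitable constant is added to $\hat V$ for each $N$, $\ \max_i|\hat V_i-V_a(x_i)|\to0$.*

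*(b) For every $f\in C(M)$ and $t_0<\infty$,*

$$\sup_{t\le t_0}\ \max_i\big|(P^{\lfloor t/\tau\rfloor}f)_i-T^a_tf(x_i)\big|\to0 .$$

*(c) If the starting states converge to $x\in M$, the chain converges in law, in Skorokhod path space, to the reflected $Q_a$-diffusion started at $x$.*

*In particular, weighted PBA converges to the true process in every dimension.*

### The bias of the plain algorithm is controlled by dimension

For plain PBA, the second-order part of the limiting generator is $\frac D2(c_0/c)^{2/m}\Delta$. If $c$ is not constant, no choice of time unit makes this equal to $\frac D2\Delta$. The next result bounds the discrepancy. It gives a precise form to the observation in [1] that accuracy improves with dimension.

**Theorem 2.** *In the same setting, let $B=\max|R|$ and $\theta=\max(|a-1|/\sqrt a)$. For continuous $f$ with $|f|\le1$,*

$$\|T^a_tf-T^1_tf\|_{L^2(\mu)}^2\le\theta^2e^{Bt}\Big(\frac{2t}{D}\|\nabla V_1\|_{L^2(\mu)}^2+\frac{1+Bt}{2}\Big).$$

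*For plain PBA, $\theta=2\sinh\big(m^{-1}\max|\log(c/c_0)|\big)$.*

Consider a family of models in which $\max|\log(c/c_0)|=o(m)$, while $B$, $1/D$ and $\|\nabla V_1\|_{L^2(\mu)}$ stay bounded. By the two theorems, the mean square error of the plain PBA prediction $P^{\lfloor t/\tau\rfloor}f$, averaged over the sampled cells, tends to zero as $N\to\infty$ and then $m\to\infty$.

### One Poisson estimate gives both the potential and the dynamics

Proposition 3 in the supplement says that solutions of graph Poisson equations converge uniformly when the conductances and sources are bounded and converge in the mean, and the conductances are bounded below. With conductances $A_{ij}$, it gives Theorem 1(a).

Part (a) then shows that the conductances $A_{ij}e^{-(\hat V_i+\hat V_j)/D}$ meet the same hypotheses. A second application produces, for each $f$ in the domain of $Q_a$, graph functions $\hat f$ with

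$$\hat f\to f,\qquad \tau^{-1}(P-I)\hat f\to Q_af$$

uniformly. This is the standard criterion for (b) and (c).

## Discussion

**What has been simplified.** The proof needs neighbor counts only to leading order. It never computes the asymmetry of a neighborhood, expands a test function to second order, or estimates the gradient of $\hat V$ edge by edge. The boundary needs no separate analysis, because it affects a vanishing fraction of the edges. These savings also widen the range of $k$. The pointwise theorem in [2] assumes $Nh^{m+2}/\log N\to\infty$, whereas $Nh^m/\log N\to\infty$ suffices here.

**Which graph is meant.** I read the graph in [1] as undirected. The directed graph has the limiting operator $c^{-2/m}(\Delta+2\nabla\log c\cdot\nabla)$, up to a constant [2]. Its factor 2 gives the wrong drift even for large $m$. The normalization of the Laplacian is immaterial, since the proof also covers $L=(\operatorname{diag}(d)-A)/k$.

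**What is not claimed.** No rate in $N$ is given. Noncompact state spaces and vanishing densities are not treated. The conclusion is convergence of the process, and pointwise convergence of $\tau^{-1}(P-I)f$ for an unadjusted $f$ is neither used nor asserted.

## THEORY SUPPLEMENT

### 1. Notation and classical facts

Throughout, $N$ is large, $C$ denotes constants independent of $N$, and every $o(\cdot)$ is uniform over the points and indices concerned. For a vertex function $v$ and a function $\xi$ on ordered edges, write

$$\langle v\rangle=\frac1N\sum_iv_i,\qquad \langle\xi\rangle=\frac1{Nk}\sum_i\sum_{j\sim i}\xi_{ij},\qquad \delta v_{ij}=\frac{v_j-v_i}{h}.$$

Norms $\|\cdot\|_p$ refer to these averages on the graph, and to $\mu$ on $M$. Call a sequence of vertex or edge functions *negligible* if it is uniformly bounded and its 1-norm tends to zero. Its 2-norm then also tends to zero. Write $\xi\approx\xi'$ if $\xi-\xi'$ is negligible.

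Besides the Chernoff bound, three classical facts are used. None concerns neighbor graphs.

**(F1) Poincaré and Sobolev inequalities.** For Lipschitz $\varphi$ on $M$,

$$\Big\|\varphi-\int\varphi\,d\mu\Big\|_2\le C\|\nabla\varphi\|_2,\qquad \|\varphi\|_{m/(m-1)}\le C(\|\nabla\varphi\|_1+\|\varphi\|_1).$$

The exponent $m/(m-1)$ is read as $\infty$ when $m=1$.

**(F2) Linear elliptic theory** (see [14, Ch. 3], applied in charts). Eq. (2) has a solution $V_a\in C^1(M)$, unique up to a constant. The operator $Q_a$ generates a Feller semigroup on $C(M)$ with domain

$$\mathcal D=\Big\{f\in\bigcap_{p<\infty}W^{2,p}(M):\ \Delta f\in C(M),\ \partial_nf=0\text{ on }\partial M\Big\}\subset C^1(M).$$

**(F3) The Trotter–Kurtz criterion** [13, Theorems 1.6.5 and 4.2.12]. Let $G$ generate a Feller semigroup on $C(M)$. For each $N$, let $P$ be a Markov matrix on a finite subset of $M$, with time step $\tau\to0$. Suppose that every $f$ in the domain of $G$ admits vectors $\hat f$ with

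$$\max_i|\hat f_i-f(x_i)|\to0,\qquad \max_i|\tau^{-1}((P-I)\hat f)_i-Gf(x_i)|\to0.$$

Then the semigroups and the paths converge in the senses of Theorem 1(b) and (c).

### 2. Counting neighbors

**Lemma 1.** *Almost surely, for all large $N$, there is a measurable partition $M=\Omega_1\cup\dots\cup\Omega_N$ with*

$$\sup_{x\in\Omega_i}|x-x_i|=o(h),\qquad \mu(\Omega_i)=\frac{1+o(1)}N.$$

*Proof.* Let $\varepsilon=(k^{-1}\log N)^{1/(m+3)}$, which tends to zero. Partition $M$ into the Voronoi cells of a maximal $\varepsilon h$-separated set. Each cell has diameter at most $2\varepsilon h$ and mass at least $(\varepsilon h)^m/C$, so there are at most $N$ cells.

The number $Z$ of samples in a given cell satisfies the Chernoff bound

$$\Pr(|Z-\mathbb EZ|>\varepsilon\,\mathbb EZ)\le2e^{-\varepsilon^2\mathbb EZ/3}\le2e^{-k\varepsilon^{m+2}/C}=2N^{-1/(C\varepsilon)}.$$

By a union bound and Borel–Cantelli, almost surely all counts are eventually within a factor $1\pm\varepsilon$ of their means. Split each cell into pieces of equal mass, one for each sample it contains. ∎

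Fix a sample sequence for which Lemma 1 holds. No further probabilistic estimate on the sample is needed.

For $t$ in a bounded range, let $\mathcal N(x,t)=\{j:|x_j-x|<th\rho(x)\}$. The union of the $\Omega_j$ with $j\in\mathcal N(x,t)$ lies between the balls about $x$ of radii $th\rho(x)\pm o(h)$. At scale $h$, the density is asymptotically constant and $M$ is asymptotically a flat space or half-space. Since $Nc\,\omega(h\rho)^m=k$, it follows that

$$\tfrac12t^m-o(1)\le|\mathcal N(x,t)|/k\le t^m+o(1). \tag{4}$$

If $\operatorname{dist}(x,\partial M)\ge\sqrt h$, the limiting ball is complete and symmetric about $x$, so

$$|\mathcal N(x,t)|=k(t^m+o(1)),\qquad \sum_{j\in\mathcal N(x,t)}(x_j-x)=o(kh). \tag{5}$$

Eq. (4) gives, for every $i$,

$$(1-o(1))h\rho(x_i)\le r_i\le Ch,\qquad k\le d_i\le Ck. \tag{6}$$

Call $i$ *interior* if $\operatorname{dist}(x_i,\partial M)\ge2\sqrt h$. By Lemma 1, all but $o(N)$ vertices are interior. For interior $i$ and $j\sim i$, Eq. (5) shows that $r_i$ and $r_j$ both equal $(1+o(1))h\rho(x_i)$, and hence that $d_i=(1+o(1))k$. Therefore, in both versions of PBA,

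$$d_i/k\approx1,\qquad\text{and on edges}\qquad 1/C\le A_{ij}\approx(a/\rho^2)(x_i). \tag{7}$$

### 3. Interpolating graph functions

Set $s(x)=(1-\eta)h\rho(x)$. By Eq. (6) and Lemma 1, we can let $\eta\to0$ so slowly that

$$x\in\Omega_i\ \text{ and }\ |x_j-x|\le s(x)\quad\Longrightarrow\quad j=i\ \text{ or }\ j\sim i. \tag{8}$$

Define

$$\psi_j(x)=\Big(1-\frac{|x_j-x|^2}{s(x)^2}\Big)_+,\qquad \Psi=\sum_j\psi_j,\qquad \varphi_j=\frac{\psi_j}{\Psi}.$$

A vertex function $v$ has two extensions to $M$. The step function $\bar v$ equals $v_i$ on $\Omega_i$, and the Lipschitz interpolant is $\tilde v=\sum_jv_j\varphi_j$.

**Lemma 2.**

*(a) For $p=1,2$ and every $v$, $\ \|\nabla\tilde v\|_p+h^{-1}\|\tilde v-\bar v\|_p\le C\|\delta v\|_p$.*

*(b) For each continuous tangent field $X$ there is an edge function $J_{ij}\approx X(x_i)\cdot(x_j-x_i)/h$ such that, for every $v$,*

$$\int\rho^2X\cdot\nabla\tilde v\,d\mu=(m+2)\langle J\,\delta v\rangle .$$

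*Proof.* We have

$$\Psi(x)=\int_0^12t\,|\mathcal N(x,(1-\eta)t)|\,dt.$$

Where $\psi_j>0$, its gradient is $2\Pi_x(x_j-x)/s^2+O(1)$, with $\Pi_x$ the projection onto the tangent space. Almost everywhere else its gradient is zero. Eq. (4) therefore gives

$$\Psi\ge k/C,\qquad|\nabla\Psi|\le Ck/h,\qquad \varphi_j+h|\nabla\varphi_j|\le C/k. \tag{9}$$

Since $\sum_j\varphi_j=1$, Eq. (8) shows that on $\Omega_i$,

$$\tilde v-v_i=h\sum_{j\sim i}\varphi_j\,\delta v_{ij},\qquad\nabla\tilde v=h\sum_{j\sim i}\nabla\varphi_j\,\delta v_{ij}. \tag{10}$$

Part (a) follows from Eqs. (9) and (10) by Jensen's inequality.

By Eq. (10), the identity in (b) holds with

$$J_{ij}=\frac{Nkh}{m+2}\int_{\Omega_i}\rho^2X\cdot\nabla\varphi_j\,d\mu,$$

and $J$ is bounded by Eq. (9).

Now let $i$ be interior. On $\Omega_i$, Eq. (5) gives $\Psi=k\big(\frac2{m+2}+o(1)\big)$ and $\nabla\Psi=o(k/h)$. It also shows that $\psi_j>0$ throughout $\Omega_i$ for $(1-o(1))k$ indices $j$, hence for all but $o(k)$ neighbors of $i$. For those $j$,

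$$\frac{kh}{m+2}\,\rho^2\nabla\varphi_j=\frac{\Pi_x(x_j-x)}h+o(1)\quad\text{almost everywhere on }\Omega_i.$$

Thus $J_{ij}=X(x_i)\cdot(x_j-x_i)/h+o(1)$ on all but $o(Nk)$ edges. Both sides are bounded on the remaining edges, which proves (b). ∎

Part (a) and (F1) give a Poincaré inequality on the graph:

$$\|v\|_2\le C\|\delta v\|_2\qquad\text{whenever }\int\tilde v\,d\mu=0. \tag{11}$$

Interpolation preserves constants, so Eq. (11) also shows that the graph is connected.

### 4. Uniform convergence for graph Poisson equations

**Proposition 3.** *Let $w,g\in C(M)$ and $u\in C^1(M)$ satisfy*

$$\int w\rho^2\nabla u\cdot\nabla\varphi\,d\mu=\int g\varphi\,d\mu\qquad\text{for all Lipschitz }\varphi. \tag{12}$$

*Let $\hat w$ be symmetric edge weights with $1/C\le\hat w_{ij}\approx w(x_i)$, and let $\hat g_i\approx g(x_i)$. Suppose that*

$$\frac1{\sigma k}\sum_{j\sim i}\hat w_{ij}(\hat u_i-\hat u_j)=\hat g_i\qquad\text{for all }i. \tag{13}$$

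*Then $\max_i|\hat u_i-u(x_i)-\beta_N|\to0$ for some constants $\beta_N$.*

*Proof.* Put $e_i=\hat u_i-u(x_i)-\beta_N$, with $\beta_N$ chosen so that $\int\tilde e\,d\mu=0$.

**Step 1: the error equation.** Let $v$ be any vertex function. Multiplying Eq. (13) by $v_i$ and averaging gives

$$(m+2)\langle\hat w\,\delta\hat u\,\delta v\rangle=\langle\hat gv\rangle .$$

Next take $\varphi=\tilde v$ in Eq. (12). Apply Lemma 2(b) with $X=w\nabla u$ on the left, and Eq. (10) on the right. This gives

$$(m+2)\langle J\,\delta v\rangle=\langle g'v\rangle+\langle\zeta\,\delta v\rangle,$$

where

$$g'_i=N\int_{\Omega_i}g\,d\mu\approx\hat g_i,\qquad \zeta_{ij}=Nkh\int_{\Omega_i}g\varphi_j\,d\mu=O(h).$$

Since $u\in C^1$, we have $J_{ij}\approx\hat w_{ij}(u(x_j)-u(x_i))/h$. Subtracting the two identities therefore yields

$$\langle\hat w\,\delta e\,\delta v\rangle=\langle\xi\,\delta v\rangle+\langle\gamma v\rangle\qquad\text{for all }v, \tag{14}$$

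with $\xi$ and $\gamma$ negligible and independent of $v$. The remaining steps are three choices of $v$.

**Step 2: take $v=e$.** By Eq. (11),

$$\|\delta e\|_2^2\le C(\|\xi\|_2+\|\gamma\|_2)\|\delta e\|_2.$$

Hence $\|e\|_2\le C\|\delta e\|_2\to0$.

**Step 3: take $v=(e-t)_+$ for $t\ge0$.** Let $\Phi(t)=\langle v\rangle$, and let $p(t)$ be the fraction of vertices with $e_i>t$. Then $\Phi$ is piecewise linear and $\Phi'=-p$.

We have $\delta e\,\delta v\ge(\delta v)^2$, and $\delta v$ is nonzero on at most $CpNk$ edges. Cauchy–Schwarz and Eq. (14) give

$$\|\delta v\|_1^2\le Cp\,\|\delta v\|_2^2\le Cp\,(\|\delta v\|_1+\Phi),$$

so $\|\delta v\|_1\le C(p+\Phi)$. The set $\{\bar v>0\}$ has mass at most $Cp$. By Hölder's inequality on this set, then (F1) and Lemma 2(a),

$$\Phi\le C\|\bar v-\tilde v\|_1+Cp^{1/m}\|\tilde v\|_{m/(m-1)}\le C(h+p^{1/m})(p+\Phi). \tag{15}$$

Set $y=\Phi^{1/(m+1)}$. As long as $y\ge h$, put $z=p/y^m$ and divide Eq. (15) by $y^{m+1}$ to obtain

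$$1\le C(1+z^{1/m})(z+y).$$

Step 2 gives $y\le y(0)=o(1)$, so $z\ge1/C$. Thus $y'=-z/(m+1)\le-1/C$ until $y$ reaches $h$. Consequently

$$\Phi(t_1)\le h^{m+1}\qquad\text{for some }0\le t_1\le Cy(0)=o(1).$$

**Step 4: take $v$ to be the indicator of a vertex $i$ where $e$ is largest.** Eq. (14) gives

$$\frac2{Nkh^2}\sum_{j\sim i}\hat w_{ij}(e_i-e_j)\le\frac C{Nh}.$$

Every term of the sum is nonnegative, so $\sum_{j\sim i}(e_i-e_j)\le Ckh$. Since $d_i\ge k$ and $Nh^m/k$ is constant,

$$e_i\le Ch+\frac1{d_i}\sum_{j\sim i}e_j\le Ch+t_1+\frac Nk\Phi(t_1)\le t_1+Ch=o(1).$$

Steps 3 and 4 apply equally to $-e$. ∎

### 5. Proof of Theorem 1

**The potential.** The graph is connected and $A$ is symmetric, so the range of $L$ is the orthogonal complement of the degree vector $d$. The matrix $LL^+$ is the orthogonal projection onto that range. Hence

$$L\hat V=\sigma\Big(R-\lambda\frac dk\Big),\qquad \lambda=\frac{\langle R\,d/k\rangle}{\langle(d/k)^2\rangle}\to\int R\,d\mu=0,$$

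where the limit follows from Eq. (7) and Lemma 1. Multiplying row $i$ by $d_i/(\sigma k)$ gives

$$\frac1{\sigma k}\sum_{j\sim i}A_{ij}(\hat V_i-\hat V_j)=\frac{d_i}k\Big(R(x_i)-\lambda\frac{d_i}k\Big)\approx R(x_i).$$

(For the normalization $L=(\operatorname{diag}(d)-A)/k$, the middle expression is $R(x_i)-\langle R\rangle$, with the same conclusion.)

By Eqs. (2) and (7), Proposition 3 applies with $w=a/\rho^2$, $u=V_a$ and $g=R$. This proves (a). Adding a constant to $\hat V$ does not change $P$, so assume from now on that $\max_i|\hat V_i-V_a(x_i)|\to0$.

**The chain.** Put

$$q=e^{-2V_a/D},\qquad \hat w_{ij}=A_{ij}e^{-(\hat V_i+\hat V_j)/D},\qquad \pi_i=\frac1k\sum_j\hat w_{ij},$$

where the sum includes $j=i$. Then $P_{ij}=\hat w_{ij}/(k\pi_i)$, so $P$ is irreducible and reversible with respect to $\pi$. Part (a) and Eq. (7) give

$$\pi_i\approx q(x_i),\qquad\text{and on edges}\qquad 1/C\le\hat w_{ij}\approx(aq/\rho^2)(x_i).$$

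Let $f\in\mathcal D$. Eq. (3) can be written $Q_af=\frac D{2qc}\operatorname{div}(aqc\nabla f)$. Integration by parts gives

$$\int aq\,\nabla f\cdot\nabla\varphi\,d\mu=-\frac2D\int q\,(Q_af)\,\varphi\,d\mu. \tag{16}$$

Taking $\varphi=1$ shows that $\kappa=\langle\pi\,Q_af\rangle/\langle\pi\rangle$ tends to zero. The range of $P-I$ is the orthogonal complement of $\pi$, so there is a vector $\hat f$ with

$$\tau^{-1}(P-I)\hat f=Q_af-\kappa\qquad\text{at every sample}. \tag{17}$$

Multiplying row $i$ by $-2\pi_i/D$ and using $\tau=2\sigma/D$ turns this into

$$\frac1{\sigma k}\sum_{j\sim i}\hat w_{ij}(\hat f_i-\hat f_j)=-\frac2D\pi_i\big(Q_af(x_i)-\kappa\big)\approx-\frac2D(q\,Q_af)(x_i).$$

By Eq. (16), Proposition 3 applies with $w=aq/\rho^2$ and $u=f$. After adding a constant to $\hat f$, which preserves Eq. (17), we obtain $\hat f\to f$ uniformly. Eq. (17) also gives $\tau^{-1}(P-I)\hat f\to Q_af$ uniformly. Parts (b) and (c) now follow from (F3). ∎

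### 6. Proof of Theorem 2

All integrals over $M$ in this section are with respect to $\mu$. Let $Y=a\nabla V_a-\nabla V_1$. By Eq. (2), $\int Y\cdot\nabla\varphi=0$ for every Lipschitz $\varphi$. Take $\varphi=V_a-V_1$, whose gradient is $(Y+(1-a)\nabla V_1)/a$. Cauchy–Schwarz then gives

$$\int|Y|^2/a\le\theta^2\|\nabla V_1\|_2^2. \tag{18}$$

For $v\in\mathcal D$, integration by parts and Eq. (2) with $\varphi=v^2$ give

$$2\int v\,Q_av=-D\int a|\nabla v|^2-\int Rv^2. \tag{19}$$

By density it suffices to treat $f\in\mathcal D$ with $|f|\le1$. Put $u=T^1_tf$ and $e=T^a_tf-u$. Both lie in $\mathcal D$, and $|u|\le1$. Integrating Eq. (19) in time, with $a\equiv1$ and $v=u$, gives

$$D\int_0^t\|\nabla u\|_2^2\,ds\le1+Bt. \tag{20}$$

Now use $\partial_te=Q_ae+(Q_a-Q_1)u$, Eq. (19), and $\int Y\cdot\nabla(ue)=0$. With $W=uY-\frac D2(a-1)\nabla u$, these give

$$\frac d{dt}\|e\|_2^2=-D\int a|\nabla e|^2-\int Re^2+2\int W\cdot\nabla e\le B\|e\|_2^2+\frac1D\int\frac{|W|^2}a .$$

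By Eq. (18), the last term is at most

$$\theta^2\Big(\frac2D\|\nabla V_1\|_2^2+\frac D2\|\nabla u\|_2^2\Big).$$

Since $e=0$ at $t=0$, Gronwall's inequality and Eq. (20) give the stated bound. For plain PBA, $|a-1|/\sqrt a=|\rho-\rho^{-1}|$, which gives the formula for $\theta$. ∎
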